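# Offline Contextual Bandits with Concave Rewards: A Coverage Threshold at k/(k+1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Doses, prices and budgets are continuous decisions that must often be learned from logs. For two arms, Fan, Han, Lv, Xu and Zhou gave the rate $(\zeta n)^{-\beta/(2\beta+\alpha+d)}$ when the logging policy plays the optimal action with probability at least $\zeta$, rewards are $\beta$-Hölder in a $d$-dimensional context ($\beta\le1$), and the covariate shift has transfer exponent $\alpha$. We determine how far this guarantee extends to actions in a $k$-dimensional cube, with rewards concave and $s$-Hölder in the action ($s\ge1$) and an unknown logging policy. For fixed $\zeta$, the minimax rate is $n^{-\beta/(p\beta+\alpha+d)}$ up to logarithmic factors, where $p=2+\frac{k-1}{2s}$ if $\zeta<\frac{k}{k+1}$, $p=2$ if $\zeta=\frac{k}{k+1}$, and $p=0$ if $\zeta>\frac{k}{k+1}$. Thus, for $k\ge2$, the two-armed exponent is the minimax exponent at exactly one coverage level. For $k\ge2$ and every fixed $\zeta<1$, the optimal value can be estimated only at the slowest of the three rates.

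## 1 Introduction

Many decisions recorded in historical data are vectors of real numbers, such as the doses in a drug combination or the split of an advertising budget. Logs rarely explore such an action space. It is more plausible that some fraction of the decisions was made well, and that the rest are arbitrary. This is single-policy coverage, and pessimism is the standard way to exploit it [5, 16].

Fan et al. [4] study this condition for nonparametric rewards under covariate shift. For two arms, their pessimistic rule has sub-optimality $\widetilde{\mathcal O}((\zeta n)^{-\beta/(2\beta+\alpha+d)})$, and they remark that their results extend to more arms. With finitely many contexts, the minimax rate under single-policy coverage has no polynomial dependence on the number of actions [16]. One might therefore hope that the rate of [4] survives for continuous actions, at least when the reward is concave in the action.

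We show that this is false in every action dimension $k\ge2$ unless the coverage reaches $k/(k+1)$. The obstacle comes from pooling nearby contexts. Their optimal actions have nearly equal rewards, but they can be far apart. The pooled data therefore contain a fraction $\zeta$ of good actions scattered over an unknown convex set. The number of ways to choose this set determines the rate at low coverage, and Helly's theorem determines the coverage at which the choice stops mattering. Theorem 1 gives upper and lower bounds, matching up to logarithmic factors, below, at and above the threshold. Theorem 2 shows that for $k\ge2$ and fixed $\zeta\in[k/(k+1),1)$, a policy can be learned polynomially faster than its value can be certified.

The closest work besides [4] is that of Rashidinejad et al. [16]. For bandits without contexts, they found a transition at coverage $1/2$, above which playing the most frequent arm improves on the usual pessimistic guarantee. Robust imitation learning likewise assumes a majority of expert data [13, 17]. Offline methods for continuous actions in [8, 19] use logging densities. The lower bounds in [12] concern linear rewards, and those in [14] are worst-case over classes of a given pseudo-dimension. To our knowledge, neither the threshold $k/(k+1)$ nor the exponent below it has appeared in offline policy learning.

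Several of our tools are classical. The fraction $1/(k+1)$ is familiar from centerpoints [15], robust location estimation [2] and Byzantine agreement [18]. Approximating and packing convex sets by means of caps goes back to Dudley [3]. The lower bound uses moment matching [1, 11] with Chebyshev polynomials [20], in the spirit of the hardness of testing positivity [7].

## 2 Problem Setup and Assumptions

Contexts lie in $\mathcal X=[0,1]^d$, with the supremum norm $\|\cdot\|$ and closed balls $\mathcal B(x,h)$. Actions lie in $\mathcal A=[-1,1]^k$, with the Euclidean norm $|\cdot|$. The learner observes $n\ge3$ i.i.d. triples $(X_t,a_t,Y_t)$, where
$$X_t\sim P,\qquad a_t\sim\pi_{\rm off}(\cdot\mid X_t),\qquad Y_t=f(X_t,a_t)+\varepsilon_t .$$
The logging policy $\pi_{\rm off}$ is unknown. With $f^*(x)=\max_a f(x,a)$, a policy is judged under a target distribution $Q$ by
$$\mathrm{SubOpt}(\widehat\pi;Q)=\mathbb E_{x\sim Q}\big[f^*(x)-f(x,\widehat\pi(x))\big].$$

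**Definition 1** (Transfer Exponent [9])**.** *Fix $\alpha\ge0$ and $C_\alpha\in(0,1)$. We write $\kappa(P,Q)\le\alpha$ if $P(\mathcal B(x,h))\ge C_\alpha h^\alpha Q(\mathcal B(x,h))$ for all $x\in\mathrm{supp}(Q)$ and $h\in(0,1]$.*

**Assumption 1** (Unconfoundedness)**.** *The noise $\varepsilon_t$ is independent of $(X_t,a_t)$, and $\mathbb E e^{u\varepsilon_t}\le e^{u^2/2}$ for all real $u$.*

**Assumption 2** (Policy Coverage)**.** *For every $x$, the function $f(x,\cdot)$ has a unique maximizer $a^*(x)$, and $\pi_{\rm off}(\{a^*(x)\}\mid x)\ge\zeta>0$.*

**Assumption 3** (Smoothness in the Context)**.** *For some $\beta\in(0,1]$ and all $x,x',a$, we have $|f(x,a)-f(x',a)|\le L\|x-x'\|^\beta$.*

**Assumption 4** (Concavity in the Action)**.** *For some $s\ge1$ and every $x$, the function $f(x,\cdot)$ is concave and $\|f(x,\cdot)\|_s\le L$.*

Here $\|g\|_s\le L$ means that $g$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$ on $\mathcal A$, and that those of the highest order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Assumptions 1–3 are those of [4], read for continuous actions.

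Let $\mathcal M(\zeta)$ be the class of instances satisfying Assumptions 1–4 and $\kappa(P,Q)\le\alpha$. Define
$$\mathcal R_n(\zeta)=\inf_{\widehat\pi}\sup_{\mathcal M(\zeta)}\mathbb E\,\mathrm{SubOpt}(\widehat\pi;Q),\qquad \zeta_k=\frac{k}{k+1},\qquad \rho=2+\frac{k-1}{2s},\qquad D=\alpha+d .$$
The infimum includes randomized policies. Constants may depend on $d,k,\alpha,C_\alpha,\beta,s,L$ and on any parameter declared fixed. A tilde hides powers of $\log n$.

**Connection to Imitation Learning.** If $\zeta>1/2$, the optimal action is the most likely logged action at every context. This suggests ignoring the rewards. Once contexts must be pooled, that can fail.

**Example 1** (An Expert Majority Is Not Enough)**.** *If $\zeta\le\zeta_k$, every rule that ignores the rewards has worst-case expected sub-optimality over $\mathcal M(\zeta)$ at least a positive constant, whatever the value of $n$.*

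To see the idea, take the $k+1$ vertices of a simplex. One is bad, and the optimal action moves rapidly among the other $k$ as the context varies. The logger plays the optimal vertex with probability $\zeta_k$ and the bad vertex otherwise. After pooling, all vertices are equally frequent. The proof is in Appendix B.3.

## 3 Main results

We give one rule for each coverage regime and then state the rates. Each rule acts at a single context $x$.

**Local Averages.** Let $\mathcal I_N$ index the $N$ contexts nearest to $x$, with ties broken by index, and let $r_N=r_N(x)$ be the largest of their distances to $x$. Let $\mathcal T_{N,J}$ consist of the nonempty sets $\{t\in\mathcal I_N:a_t\in S\}$, where $S$ is an intersection of $J$ closed halfspaces. Write $\bar Y_T$ and $\bar a_T$ for averages over $t\in T$, and put $C_0=2\sqrt{k+3}$.

**Lemma 1.** *Under Assumptions 1 and 3, for each $x$, with probability at least $1-1/n$, all $N\le n$, $J\ge1$ and $T\in\mathcal T_{N,J}$ satisfy*
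$$\Big|\bar Y_T-\frac1{|T|}\sum_{t\in T}f(x,a_t)\Big|\le Lr_N^\beta+C_0\sqrt{\frac{J\log n}{|T|}}.\tag{1}$$

**Below the Threshold: Pessimism over Polytopes.** No single action need be observed twice, so we attach confidence bounds to sets of actions.

> **Algorithm 1** Polytope LCB
>
> **Require:** data, context $x$, constants $\beta,L$
>
> 1. Maximize $\mathrm{LCB}(N,J,T)=\bar Y_T-Lr_N^\beta-C_0\sqrt{J\log n/|T|}$ over $N\le n$, $J\ge1$ and $T\in\mathcal T_{N,J}$.
> 2. **Return** $\bar a_T$ for a maximizing $T$.

**Above the Threshold: A Centerpoint.** Any $N$ points of $\mathbb R^k$ have a *centerpoint*: a point $z$ of their convex hull such that every closed halfspace containing $z$ contains at least $N/(k+1)$ of them [15]. The *centerpoint rule* returns a centerpoint of $(a_t)_{t\in\mathcal I_N}$ for $N=\lceil\log^2n\rceil$. It does not use the rewards.

**At the Threshold: Testing Halfspaces.** Here a centerpoint can fail, but only if the good actions essentially fill a halfspace. It therefore suffices to examine rewards on halfspaces. Put $C_1=2+8L(k+1)$.

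> **Algorithm 2** Helly rule
>
> **Require:** data, context $x$, constants $\beta,L$
>
> 1. Choose $N\le n$ to minimize $e=Lr_N^\beta+\gamma$, where $\gamma=2C_0\sqrt{\log n/N}$. If $\gamma>\frac1{2k(k+1)}$, **return** $0$.
> 2. Write $\mu(T)=|T|/N$. Call $T\in\mathcal T_{N,1}$ *heavy* if $\mu(T)\ge\zeta_k-\gamma$. Let $v$ be the largest $\bar Y_T$ over heavy sets.
> 3. Retain all heavy sets except those with both $\mu(T)\le\zeta_k+k\gamma$ and $\bar Y_T<v-(C_1+2)e$.
> 4. If the hulls $K_T=\mathrm{conv}\{a_t:t\in T\}$ of the retained sets have a common point, **return** one.
> 5. Otherwise, Helly's theorem gives retained $T_0,\dots,T_k$ with $\bigcap_iK_{T_i}=\emptyset$. **Return** a minimizer of $z\mapsto\sum_i\mathrm{dist}(z,K_{T_i})^2$.

**Theorem 1.** *The following rates hold over $\mathcal M(\zeta)$.*

*(i) Fix $\eta\in(0,1)$. Uniformly over $\zeta\le(1-\eta)\zeta_k$ with $\zeta n$ larger than a constant,*
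$$\mathcal R_n(\zeta)=\widetilde\Theta\Big((\zeta n)^{-\frac{\beta}{2\beta+\alpha+d+(k-1)\beta/(2s)}}\Big).$$

*(ii) At the threshold, $\mathcal R_n(\zeta_k)=\widetilde\Theta\big(n^{-\frac{\beta}{2\beta+\alpha+d}}\big)$.*

*(iii) For fixed $\zeta\in(\zeta_k,1]$, $\mathcal R_n(\zeta)=\widetilde\Theta\big(n^{-\frac{\beta}{\alpha+d}}\big)$.*

*They are attained by Algorithm 1, Algorithm 2 and the centerpoint rule, respectively. The lower bounds hold even if $P$ and $Q$ are known, the noise is standard Gaussian, and the rewards are strictly concave in the action.*

For example, take $d=\beta=s=1$, $\alpha=0$ and $k=3$. The rate is $n^{-1/4}$ for $\zeta<3/4$, $n^{-1/3}$ at $\zeta=3/4$, and $n^{-1}$ for $\zeta>3/4$.

**Limits of Confidence Bounds.** The usual analysis of pessimism finds a lower confidence bound $\widehat V$ for the value of the learned policy. It then bounds the sub-optimality by $V^*-\widehat V$, where $V^*=\mathbb E_{x\sim Q}f^*(x)$. For $k\ge2$ and $\zeta<1$, no such argument can give (ii) or (iii).

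**Theorem 2.** *Let $k\ge2$, fix $\zeta\in(0,1)$, and let $Q$ be known. Then*
$$\inf_{\widehat V}\sup_{\mathcal M(\zeta)}\mathbb E|\widehat V-V^*|=\widetilde\Theta\big(n^{-\beta/(\rho\beta+D)}\big).$$
*Moreover, there is $c_1>0$ such that the following holds for large $n$. If $\mathbb P(\widehat V\le V^*)\ge3/4$ on all of $\mathcal M(\zeta)$, then on some instance $V^*-\widehat V\ge c_1n^{-\beta/(\rho\beta+D)}/\log^2n$ with probability at least $1/2$.*

None of the three rules uses $Q$, $\alpha$, $s$ or the value of $\zeta$, although choosing among them requires knowing the regime. The upper bounds in (i) and (iii) also allow loggers without atoms: if the $\Delta_0$-optimal actions receive probability at least $\zeta$, the same proofs apply with an added $\mathcal O(\Delta_0)$.

We do not determine the rate when $\zeta$ approaches $\zeta_k$ with $n$, and we make no claim that Algorithm 1 is computationally efficient. The hard instances have rapidly varying optimal policies and no uniform lower bound on curvature. Excluding these features, or revealing the logging policy, may change the rates.

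## References

[1] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2), 2011.

[2] D. L. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *The Annals of Statistics*, 20(4), 1992.

[3] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3), 1974.

[4] Y. Fan, Y. Han, J. Lv, X. Xu, and Z. Zhou. Offline contextual bandits with covariate shift. *NeurIPS ML×OR Workshop*, 2025.

[5] Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

[6] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[7] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *The Annals of Statistics*, 30(2), 2002.

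[8] N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. *AISTATS*, 2018.

[9] S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *The Annals of Statistics*, 49(6), 2021.

[10] J. Lehel and G. Tóth. On the hollow enclosed by convex sets. *Geombinatorics*, 2021.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[12] G. Li, C. Ma, and N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*, 2022.

[13] L. Liu, Z. Tang, L. Li, and D. Luo. Robust imitation learning from corrupted demonstrations. arXiv:2201.12594, 2022.

[14] T. Nguyen-Tang and R. Arora. On the statistical complexity of offline decision-making. *ICML*, 2024.

[15] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 21, 1946.

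[16] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

[17] V. Tangkaratt, N. Charoenphakdee, and M. Sugiyama. Robust imitation learning from noisy demonstrations. *AISTATS*, 2021.

[18] N. H. Vaidya and V. K. Garg. Byzantine vector consensus in complete graphs. *PODC*, 2013.

[19] L. Wang, A. Krishnamurthy, and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. *AISTATS*, 2024.

[20] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47(2), 2019.

## A Proofs of the Upper Bounds

Fix $x$ and let $g(a)=f^*(x)-f(x,a)$. This function is convex, takes values in $[0,2L]$, and has minimum $0$. Call an index $t$ *good* if $a_t=a^*(X_t)$, and *bad* otherwise. Given the contexts, indices are good independently, each with probability at least $\zeta$. Two applications of Assumption 3 give
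$$g(a_t)\le2Lr_N^\beta\qquad\text{for every good }t\in\mathcal I_N.\tag{2}$$
Events of probability $\mathcal O(1/n)$ contribute $\mathcal O(1/n)$ to the expected loss, which is within all the claimed bounds.

### A.1 Preliminaries

*Proof of Lemma 1.* Condition on all contexts and actions. Halfspaces have VC dimension $k+1$, so Sauer's lemma gives $|\mathcal T_{N,J}|\le(n+1)^{(k+1)J}\le n^{2(k+1)J}$. For one set $T$, the average noise exceeds $C_0\sqrt{J\log n/|T|}$ in absolute value with probability at most $2n^{-(2k+6)J}$. The union bound is $2n\sum_{J\ge1}n^{-4J}\le1/n$. Assumption 3 bounds the bias by $Lr_N^\beta$. □

The next lemma is a standard nearest-neighbor estimate, as in [9].

**Lemma 2.** *For deterministic $N\le n$, we have $\mathbb E\int r_N^\beta\,dQ\le C(N\log n/n)^{\beta/D}$.*

*Proof.* Let $W$ count the contexts in $\mathcal B(x,h)$. Since $W$ is binomial,
$$\mathbb P(r_N(x)>h)\le N\,\mathbb E\frac1{1+W}\le\frac{N}{nP(\mathcal B(x,h))}.$$
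Partitioning $\mathcal X$ into cubes of side at most $h$ shows that $\int dQ(x)/Q(\mathcal B(x,h))\le\lceil1/h\rceil^d$. By Definition 1,
$$\mathbb E\int r_N^D\,dQ\le\int_0^1Dh^{D-1}\min\Big\{1,\frac{CN}{nh^D}\Big\}\,dh\le\frac{C'N\log n}{n}.$$
Apply Jensen's inequality, using $\beta\le D$. □

**Lemma 3.** *Let $b\ge0$ and $0<\delta\le1/\lceil s\rceil$. There is a polytope $S$ with at most $C\delta^{-(k-1)/2}$ facets such that $\{g\le b\}\subset S$ and $g\le C(b+\delta^s)$ on $S\cap\mathcal A$.*

*Proof.* The set $K=\{a\in\mathcal A:g(a)\le b+\delta^s\}$ is a convex body. By John's theorem [6], an affine image of $K$ lies between the balls of radii $1$ and $k$ about the origin. By Dudley's theorem [3], such a body is contained in a polytope with at most $C\delta^{-(k-1)/2}$ facets, at Hausdorff distance at most $\delta$. Because the body contains the unit ball, the polytope lies in its $(1+\delta)$-dilate. Undoing the affine map, we obtain $z\in K$ and $S$ with
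$$K\subset S\subset z+(1+\delta)(K-z).$$

For $a\in S\cap\mathcal A$, put $u(t)=g(z+t(a-z))$. Then $0\le u\le b+\delta^s$ on $[0,1-\delta]$. With $q=\lceil s\rceil$, Assumption 4 bounds the $q$-th finite difference:
$$\Big|\sum_{j=0}^q(-1)^j\binom qj u(1-j\delta)\Big|\le C\delta^s.$$
Hence $g(a)=u(1)\le2^q(b+\delta^s)+C\delta^s$. □

The last lemma locates a point in the "hollow" enclosed by $k+1$ convex sets (compare [10]).

**Lemma 4.** *Let $K_0,\dots,K_k\subset\mathcal A$ be nonempty compact convex sets with empty intersection, and let $z$ minimize $\sum_j\mathrm{dist}(z,K_j)^2$ over $\mathbb R^k$. Then $z\in\mathcal A$. If $p_i\in\bigcap_{j\ne i}K_j$ for every $i$, then $z\in\mathrm{conv}\{p_0,\dots,p_k\}$.*

*Proof.* Let $z+w_j$ be the projection of $z$ onto $K_j$. Optimality gives $\sum_jw_j=0$, so $z$ is the mean of its projections and lies in $\mathcal A$.

Put $M_{ji}=\langle w_j,p_i-z\rangle$. Each column of $M$ sums to zero, and the projection inequality gives $M_{ji}\ge|w_j|^2$ for $j\ne i$. If some $w_i$ vanished, column $i$ would force every $w_j$ to vanish, and $z$ would lie in all the sets. So all off-diagonal entries are positive.

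Thus $M^\top$ generates an irreducible Markov chain. It follows that $M$ has rank $k$ and that $M\lambda=0$ for a probability vector $\lambda$. The rank condition shows that the $w_j$ span $\mathbb R^k$, and then $M\lambda=0$ gives $\sum_i\lambda_i(p_i-z)=0$. □

### A.2 Algorithm 1

This argument applies to every $\zeta\in(0,1]$. Set
$$\Delta=\Big(\frac{\log^2n}{\zeta n}\Big)^{\beta/(\rho\beta+D)},\qquad\delta=\Delta^{1/s},\qquad N=\Big\lceil\frac{8\Delta^{-\rho}\log n}{\zeta}\Big\rceil .$$
We may assume that $\Delta$ is below a small constant, since otherwise the bound is trivial. Then $N\le16n\Delta^{D/\beta}/\log n\le n$. By Chernoff's bound, with probability at least $1-1/n$ the set $\mathcal I_N$ contains at least $\zeta N/2$ good indices. Work on this event and that of Lemma 1.

Apply Lemma 3 with $b=2Lr_N^\beta$. Let $J$ be the number of facets of $S$, and let $T=\{t\in\mathcal I_N:a_t\in S\}$. Then $J\le C\Delta^{2-\rho}$, and (2) gives $|T|\ge\zeta N/2$. Therefore $J\log n/|T|\le C\Delta^2$. By (1) and Lemma 3, the maximal score $\widehat\ell(x)$ satisfies
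$$\widehat\ell(x)\ge\mathrm{LCB}(N,J,T)\ge f^*(x)-C(r_N^\beta+\Delta).$$
For the maximizing set $\widehat T$, (1) and concavity give
$$\widehat\ell(x)\le\frac1{|\widehat T|}\sum_{t\in\widehat T}f(x,a_t)\le f(x,\bar a_{\widehat T})\le f^*(x).$$
Lemma 2 gives $\mathbb E\int r_N^\beta\,dQ\le C\Delta$, which proves the upper bound in Theorem 1(i). Clipping $\widehat\ell$ to $[-L,L]$ and integrating against $Q$ proves the upper bound in Theorem 2. □

### A.3 Algorithm 2

Let $\zeta=\zeta_k$, and let $z$ be the output. We show that $g(z)\le Ce$ with probability at least $1-2/n$. This is trivial if the algorithm stops in step 1, so assume $\gamma\le1/(2k(k+1))$.

The chosen $N$ depends only on the contexts. By Hoeffding's inequality, with probability at least $1-1/n$ the good indices of $\mathcal I_N$ have $\mu$-mass at least $\zeta_k-\gamma$. Work on this event and that of Lemma 1.

Let $\bar g_T$ be the average of $g(a_t)$ over $T$. Heavy sets have mass at least $1/4$, so (1) gives
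$$|\bar Y_T-(f^*(x)-\bar g_T)|\le e\quad\text{for heavy }T,\qquad\text{and hence}\quad v\le f^*(x)+e.\tag{3}$$
Call a heavy set *pure* if its bad indices have mass at most $(k+1)\gamma$. By (2), a pure set has $\bar g_T\le2Lr_N^\beta+8L(k+1)\gamma\le C_1e$. Consequently
$$\bar Y_T\ge f^*(x)-(C_1+1)e\quad\text{for pure }T.\tag{4}$$
By (3) and (4), every pure set is retained.

*Output in step 4.* Suppose that $g(z)>2Lr_N^\beta$. Then some closed halfspace $H$ contains $\{g\le2Lr_N^\beta\}$ but not $z$. The set $T=\{t\in\mathcal I_N:a_t\in H\}$ contains all the good indices, so it is heavy. Either $\mu(T)>\zeta_k+k\gamma$ or $T$ is pure. In both cases it is retained, so $z\in K_T\subset H$, a contradiction. Hence $g(z)\le2e$.

*Output in step 5.* Put $U_i=\bigcap_{j\ne i}T_j$. Since the $T_j$ are heavy,
$$\mu(U_i)\ge\frac1{k+1}-k\gamma\ge\frac1{2(k+1)}.$$
Also $U_i\cap T_i=\emptyset$, so $\mu(T_i)\le\zeta_k+k\gamma$. Lemma 4 and convexity give
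$$g(z)\le\max_i\min_{t\in U_i}g(a_t).\tag{5}$$
If every $U_i$ contains a good index, then $g(z)\le2e$.

Otherwise, some $U_i$ consists of bad indices. All bad indices together have mass at most $1/(k+1)+\gamma$, so those in $T_i$ have mass at most $(k+1)\gamma$. Thus $T_i$ is pure, and (4) gives $v\ge f^*(x)-(C_1+1)e$.

Every $T_j$ was retained and has mass at most $\zeta_k+k\gamma$, so $\bar Y_{T_j}\ge v-(C_1+2)e$. By (3), $\bar g_{T_j}\le(2C_1+4)e$. Each $U_l$ is contained in some $T_j$, and $g\ge0$, so $\bar g_{U_l}\le2(k+1)(2C_1+4)e$. Now (5) gives $g(z)\le Ce$.

Finally, $e$ is at most its value at $N=\lceil n^{2\beta/(2\beta+D)}\rceil$. Lemma 2 yields the upper bound in Theorem 1(ii). □

### A.4 The centerpoint rule

Fix $\zeta>\zeta_k$. Except with probability $\exp(-2N(\zeta-\zeta_k)^2)=\mathcal O(1/n)$, more than $\zeta_kN$ indices of $\mathcal I_N$ are good. By (2), their actions lie in the compact convex set $K=\{g\le2Lr_N^\beta\}$.

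Any point outside $K$ lies in a closed halfspace disjoint from $K$, and this halfspace contains fewer than $N/(k+1)$ of the actions. So every centerpoint lies in $K$. Lemma 2 yields the upper bound in Theorem 1(iii). □

## B Proofs of the Lower Bounds

The noise is standard Gaussian throughout.

### B.1 Two constructions

The first lemma shows that a smooth convex function can take freely chosen values at many points of a sphere.

**Lemma 5.** *Let $0<\delta\le1/2$ and $B\ge1$, and let $\mathcal U$ be a $2\sqrt\delta$-separated subset of the unit sphere. For each $\theta\in[0,B]^{\mathcal U}$ there is a convex function $\Gamma_\theta\ge0$ such that*
$$\Gamma_\theta(u)=\theta_u\ \ (u\in\mathcal U),\qquad\Gamma_\theta(0)=0,\qquad|\Gamma_\theta-\Gamma_0|\le2B,\qquad\|\Gamma_\theta\|_s\le CB\delta^{-s}.$$

*Proof.* Put $\ell_u(a)=1+(\langle u,a\rangle-1)/\delta$ and $y(a)=(|a|-1)/\delta$. Define
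$$F_\theta=\max\Big\{0,\ 2B(y-1),\ \max_{u\in\mathcal U}\theta_u\ell_u\Big\}.$$
Let $\Gamma_\theta$ be the convolution of $F_\theta$ with a fixed smooth radial probability density, rescaled to have support in the ball of radius $\delta$. It is convex and nonnegative.

Distinct $u,u'\in\mathcal U$ satisfy $\langle u,u'\rangle\le1-2\delta$. So within distance $\delta$ of $u$ we have $\ell_u\ge0$, $\ell_{u'}\le0$ and $y\le1$. There $F_\theta=\theta_u\ell_u$ is affine, and hence $\Gamma_\theta(u)=\theta_u$. Within distance $\delta$ of the origin, $F_\theta=0$.

Since $\ell_u\le1+y\le2+2(y-1)_+$, we have $F_0\le F_\theta\le F_0+2B$. Finally, $F_\theta$ is $2B/\delta$-Lipschitz. Therefore $\Gamma_\theta\le CB/\delta$ on $\mathcal A$, and its derivatives of order $j\ge1$ are $\mathcal O(B\delta^{-j})$. Interpolating between consecutive orders gives the bound on $\|\Gamma_\theta\|_s$. □

The second lemma gives two priors that are hard to distinguish, although one is concentrated at $0$ and the other at $1$.

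**Lemma 6.** *Let $m\ge1$ be an integer, $\eta\in(0,1)$ and $B=1+4m^2/\eta$. There are probability measures $\nu_j$ on $[j,B]$, $j=0,1$, with $\nu_j(\{j\})\ge1-\eta/2$ and the following property. Draw $Z\sim\nu_j$, and then $N$ independent $\mathcal N(-\Delta Z,1)$ variables, where $\Delta>0$. If $\Delta B\sqrt N\le1/2$, the two resulting laws are within $2^{-m}$ in total variation.*

*Proof.* Let $p(z)=\mathsf T_m((B+1-2z)/(B-1))$, where $\mathsf T_m$ is the Chebyshev polynomial. Choose $1=z_0<\dots<z_m=B$ with $p(z_l)=(-1)^l$. The Lagrange weights $w_l=\prod_{j\ne l}z_j/(z_j-z_l)$ satisfy $\sum_lw_lq(z_l)=q(0)$ for all polynomials $q$ of degree at most $m$. They sum to $1$ and have signs $(-1)^l$, and $w_0\ge1$. Moreover,
$$\Lambda:=\sum_l|w_l|=p(0)=\mathsf T_m\Big(1+\frac{\eta}{2m^2}\Big)\le\cosh\sqrt\eta\le1+\eta.$$

Let $\nu_1$ be proportional to the positive weights. Let $\nu_0$ be proportional to the absolute values of the negative weights together with a unit mass at $0$. Both normalizing constants equal $(1+\Lambda)/2$. So the first $m$ moments agree, and $\nu_j(\{j\})\ge2/(1+\Lambda)\ge1-\eta/2$.

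The sample has a sufficient statistic with conditional law $\mathcal N(\xi,1)$, where $\xi=\Delta\sqrt NZ\in[0,1/2]$. Expand its density relative to $\mathcal N(0,1)$ in Hermite polynomials. The Cauchy–Schwarz inequality gives
$$4\,\mathrm{TV}^2\le\sum_{l>m}\frac{(\mathbb E_0\xi^l-\mathbb E_1\xi^l)^2}{l!}\le4^{-m}.\qquad\square$$

### B.2 Building the instances

**Contexts.** Let $r$ be small, with $1/r$ an integer. Divide $[0,1)^d$ into half-open cubic *cells* of side $r$. The *core* of a cell is the concentric cube of side $r/2$. Let $Q$ be uniform on the union of the cores, and let $P'$ be uniform on the lower corners of the cells. Choose $A>2$ with $((A-2)/(A+2))^d\ge C_\alpha$, and set
$$P=\omega Q+(1-\omega)P',\qquad\omega=\min\{1,(Ar)^\alpha\}.$$

We check Definition 1. If $h<Ar$, then $P\ge\omega Q\ge h^\alpha Q$. If $h\ge Ar$, each side of the box $\mathcal B(x,h)\cap\mathcal X$ has some length $l\ge Ar$. It contains at least $l/r-2$ grid intervals and meets at most $l/r+2$. Both measures give mass $r^d$ to every cell, so $P(\mathcal B(x,h))\ge C_\alpha Q(\mathcal B(x,h))$. Note that each core has $P$-mass at most $A^\alpha r^D$.

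**Rewards.** Let $v_0,\dots,v_k$ be unit vectors with $\sum_iv_i=0$ and $\langle v_i,v_j\rangle=-1/k$ for $i\ne j$. Fix a smooth, convex, nondecreasing function $\psi$ that vanishes exactly on $(-\infty,-1/(2k)]$ and has $\psi(1)=1$. Put $\psi_i(a)=\psi(\langle v_i,a\rangle)$. Then $\psi_i\le1$ on the unit sphere, and $\psi_i=0$ within distance $1/(2k)$ of every $v_j$ with $j\ne i$.

Use Lemma 5 with $\delta=r^{\beta/s}$, and put $\Delta=c_0r^\beta/B$. A *template* assigns two objects to each cell $c$:

- a loss profile $G_c$, which is some $\Gamma_\theta$ plus one of the functions $0,1,\psi_0,\dots,\psi_k$;
- a finitely supported distribution $\pi_c$ on $\mathcal A$.

Actions are drawn from $\pi_c$ on the core of $c$, and equal $0$ at the corners. With $\phi_c(x)=\min\{1,4\,\mathrm{dist}(x,\mathbb R^d\setminus c)/r\}$, the reward is
$$f^\circ(x,a)=-\Delta\Big[\Gamma_0(a)+\sum_c\phi_c(x)\big(G_c(a)-\Gamma_0(a)\big)\Big].$$
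It equals $-\Delta G_c$ on the core of $c$, and $-\Delta\Gamma_0$ at the corners.

For each $x$, the bracket is a convex combination of $\Gamma_0$ and one $G_c$. So $f^\circ(x,\cdot)$ is concave, with norm at most $C\Delta B\delta^{-s}=Cc_0$. For each $a$, the sum over cells is bounded by $CB$ and is $CB/r$-Lipschitz in $x$. So $f^\circ(\cdot,a)$ is $\beta$-Hölder with constant $Cc_0$. Fix $c_0\le1/2$ so that Assumptions 3 and 4 hold with $L/2$.

**Removing Ties.** Call a template *valid* if $\pi_c(\arg\min G_c)\ge\zeta$ for every $c$. Its coverage may be split among many maximizers, so it need not satisfy Assumption 2. The next lemma repairs this, using the continuum of contexts.

**Lemma 7.** *Given a valid template, $n$ and $\iota>0$, there is a finite mixture of instances in $\mathcal M(\zeta)$ whose data law is within $\iota$ of the template's in total variation. Each instance has the same $P$ and $Q$, and a reward that is strictly concave in the action and uniformly within $\iota$ of $f^\circ$.*

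*Proof.* Divide the cores into small equal cubes and shrink each slightly. For each shrunken cube $q$ in cell $c$, independently draw $b_q$ from $\pi_c$ conditioned on $\arg\min G_c$. Using cutoff functions, construct a Lipschitz map $b:\mathcal X\to\mathcal A$ that equals $b_q$ on $q$ and $0$ outside the cores. Set
$$f(x,a)=f^\circ(x,a)-\tau|a-b(x)|^2,\qquad\tau>0.$$
This is strictly concave in $a$. Its maximizer is $b_q$ on $q$, and $0$ at the corners.

On $q$, the logger draws from $\pi_c$ and replaces the draw by $b_q$ whenever the draw minimizes $G_c$. Elsewhere it plays the optimal action. Assumption 2 then holds.

If the division is fine and the shrinking is slight, then with probability at least $1-\iota/2$ all sampled contexts in the cores fall in distinct shrunken cubes. Given such contexts, averaging over the $b_q$ gives the actions exactly the template's law.

Now keep the cubes fixed and take $\tau$ small. Then Assumptions 3 and 4 hold, $|f-f^\circ|\le\iota$, and the conditional law of the rewards changes by at most $\iota/2$. □

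Since $\iota$ is arbitrary, it suffices to prove the lower bounds for valid templates.

**Reduction to Testing.** Give the cells independent labels $\sigma_c$, uniform on $\{0,\dots,k\}$. Given the labels, draw a valid template with $G_c\ge\psi_{\sigma_c}$ and $\min G_c=0$. Suppose that
$$\text{changing one label changes the data law by at most }1/(2k)\text{ in total variation.}\tag{6}$$

Fix $x$ in the core of $c$, and let $E_i=\{\langle v_i,\widehat\pi(x)\rangle\ge0\}$. These events cover the sample space because $\sum_iv_i=0$. By (6),
$$\sum_i\mathbb P(E_i\mid\sigma_c=i)\ge\sum_i\mathbb P(E_i\mid\sigma_c=0)-\frac12\ge\frac12.$$
On $E_{\sigma_c}$, the loss at $x$ is at least $\Delta\psi(0)>0$. Integrating over $x\sim Q$ gives
$$\mathcal R_n(\zeta)\ge\frac{\psi(0)}{2(k+1)}\,\Delta.\tag{7}$$

### B.3 Theorem 1 and Example 1

Below, the constant in each choice of $r$ is taken sufficiently small.

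*Part (iii).* Take $B=1$, $\mathcal U=\{v_0,\dots,v_k\}$ and $G_c=\psi_{\sigma_c}+\Gamma_0$. Let $\pi_c$ be the point mass at a vertex other than $v_{\sigma_c}$. This template is valid for every $\zeta$. A label affects the data only if its core is sampled, which has probability at most $nA^\alpha r^D$. So (6) holds with $r\asymp n^{-1/D}$, and (7) gives the claim.

*Part (ii), and part (i) for $k=1$.* Keep the same profiles and let $\zeta\le\zeta_k$. Let $\pi_c$ spread mass $\lambda=\zeta/\zeta_k$ uniformly over $\mathcal U$ and put the rest at $0$. The template is valid, because $k$ of the vertices minimize $G_c$.

The law of $(X_t,a_t)$ does not depend on the labels, and neither does $G_c(0)=\psi(0)$. Changing one label therefore gives Kullback–Leibler divergence at most $nA^\alpha r^D\lambda\Delta^2/2$. By Pinsker's inequality, (6) holds with $r\asymp(\zeta n)^{-1/(2\beta+D)}$. Apply (7).

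*Example 1.* Use the preceding construction with a fixed small $r$. When the rewards are ignored, the total variation in (6) is zero for every $n$. The argument for (7) gives a constant lower bound.

*Part (i) for $k\ge2$.* Take
$$r\asymp(\zeta n)^{-1/(\rho\beta+D)},\qquad m=\lceil(d+k+1)\log_2(1/r)\rceil,$$
and take $B,\nu_0,\nu_1$ from Lemma 6. Choose a $2\sqrt\delta$-separated subset $\mathcal U=\mathcal U_0\cup\dots\cup\mathcal U_k$ of the unit sphere, where the clusters have equal size $|\mathcal U_i|\asymp\delta^{-(k-1)/2}$ and $\mathcal U_i$ lies within $1/(2k)$ of $v_i$. A volume argument shows that this is possible for small $r$. Let $\pi_c$ spread mass $\lambda=\zeta/((1-\eta)\zeta_k)\le1$ uniformly over $\mathcal U$ and put the rest at $0$.

Given the labels, draw independent variables $Z_{c,u}$, from $\nu_1$ if $u\in\mathcal U_{\sigma_c}$ and from $\nu_0$ otherwise. Set
$$G_c=\psi_{\sigma_c}+\Gamma_\theta,\qquad\theta_u=Z_{c,u}-\psi_{\sigma_c}(u).$$
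We have $\theta_u\in[0,B]$, since $Z_{c,u}\ge1\ge\psi_{\sigma_c}(u)$ on the labeled cluster and $\psi_{\sigma_c}=0$ on the others. Also $G_c(u)=Z_{c,u}$ and $G_c(0)=\psi(0)$.

We first compare the data laws under two label vectors. The contexts and actions have the same law under both. For each pair $(c,u)$, the number of observations of $u$ in the core of $c$ has mean at most
$$\frac{nA^\alpha r^D\lambda}{|\mathcal U|}\le C\zeta n\,r^{\rho\beta+D}\,r^{-2\beta}\le\frac{r^{-2\beta}}6.$$
By Chernoff's bound, this number exceeds $r^{-2\beta}$ with probability at most $2^{-r^{-2\beta}}$.

Given the contexts and actions, the rewards of different pairs are independent, and all other rewards are unaffected by the labels. If no count exceeds $r^{-2\beta}$, Lemma 6 applies to every pair, because $\Delta Br^{-\beta}=c_0\le1/2$. There are at most $Cr^{-d-k}$ pairs. So the total variation is at most
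$$Cr^{-d-k}\big(2^{-m}+2^{-r^{-2\beta}}\big)=o(1)\qquad(r\to0).\tag{8}$$

It remains to enforce validity. Let $\mathcal E$ be the event that, in every cell, at least a fraction $1-\eta$ of the $Z_{c,u}$ outside the labeled cluster vanish. Given any labels, Hoeffding's inequality shows that $\mathcal E$ fails with probability at most $r^{-d}\exp(-\eta^2k|\mathcal U_0|/2)$. This is $o(1)$, because $|\mathcal U_0|$ grows as a power of $1/r$ when $k\ge2$.

On $\mathcal E$, we have $\min G_c=0$, and the minimizers receive mass at least $\lambda(1-\eta)\zeta_k=\zeta$. For each label vector, condition the $Z_{c,u}$ on $\mathcal E$. This changes the data law by $o(1)$, so (6) holds once $\zeta n$ exceeds a constant. By (7),
$$\mathcal R_n(\zeta)\gtrsim\frac{r^\beta}{B}\gtrsim\frac{(\zeta n)^{-\beta/(\rho\beta+D)}}{\log^2(\zeta n)}.\qquad\square$$

### B.4 Theorem 2

Use the last construction with $\eta=1-\zeta$, $\lambda=1$ and $r\asymp n^{-1/(\rho\beta+D)}$, but replace the labels by two hypotheses. Under hypothesis $j\in\{0,1\}$, draw every $Z_{c,u}$ from $\nu_j$ and set
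$$G_c=j+\Gamma_\theta,\qquad\theta_u=Z_{c,u}-j.$$
Again $G_c(u)=Z_{c,u}$, so (8) bounds the total variation between the two data laws.

Condition on the event that, in every cell, at least a fraction $\zeta$ of the $Z_{c,u}$ equal $j$. By Hoeffding's inequality, it has probability $1-o(1)$. On this event the template is valid and $\min G_c=j$, so $V^*=-j\Delta$.

Apply Lemma 7 with $\iota=\Delta/4$. We obtain two mixtures of instances in $\mathcal M(\zeta)$ whose data laws are $o(1)$ apart. Every instance of the first has $V^*\ge-\Delta/4$, and every instance of the second has $V^*\le-3\Delta/4$.

Consider the test that compares $\widehat V$ with $-\Delta/2$. Under one of the mixtures it errs with probability at least $1/2-o(1)$, and then $|\widehat V-V^*|\ge\Delta/4$. Since $\Delta\asymp n^{-\beta/(\rho\beta+D)}/\log^2n$, this proves the estimation lower bound.

Finally, suppose that $\mathbb P(\widehat V\le V^*)\ge3/4$ on every instance. Then $\widehat V\le-3\Delta/4$ with probability at least $3/4$ under the second mixture, and hence with probability at least $1/2$ under the first. For some instance of the first mixture, therefore, $V^*-\widehat V\ge\Delta/2$ with probability at least $1/2$. □
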